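# The Ericson Transition for the Joint Distribution of Scattering Matrix Elements: Gaussian Process and Corrections to All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** When resonances overlap strongly, a scattering amplitude becomes a random function of energy. Recent work obtained the Gaussian limit and its first correction for one off-diagonal element at one energy. We treat a fixed block of the scattering matrix jointly at any finite number of energies, in all three Dyson classes. We assume Gaussian coupling amplitudes, with fixed strengths in the observed channels and arbitrary bounded strengths in the others, and levels as rigid as those of the Gaussian ensembles. We prove convergence to a Gaussian process and show that the Edgeworth expansion about the exact mean and covariance holds to every order in total variation. We find the leading terms of all third and fourth cumulants in closed form. They give the cross-section distribution a first-order contribution that is absent when the unobserved channels are weak.

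***Introduction*** — In nuclei, atoms, quantum dots and microwave cavities, cross sections fluctuate irregularly once the resonances overlap [1,2]. Ericson's theory describes the amplitudes as Gaussian functions of energy. Köhnes, Che, Dietz and Guhr [3,4] derived the Gaussian distribution of one off-diagonal element at one energy in the unitary class, together with its first correction. Köhnes and Guhr extended this to the symplectic [5] and orthogonal [6] classes. The derivations in [3,4,6] take the limit of many weak channels and resum an expansion term by term, without bounding the remainder of the distribution.

More is known about moments. The two-point function of the orthogonal class is known exactly [7], and its third and fourth moments were studied in [8]. Leading asymptotics of higher correlation functions were obtained by diagrammatic and supersymmetry methods [9,10], and semiclassical series exist for ideal coupling [11]. Here we prove an expansion of the joint distribution itself, with error bounds that are uniform in the unobserved channels.

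***Scattering process*** — Let an $N\times M$ matrix $W$ couple $N$ bound states with Hamiltonian $H$ to $M$ channels. Then

$$S(E)=1-2\pi i\,W^\dagger(E-H+i\pi WW^\dagger)^{-1}W .\tag{1}$$

We allow $\operatorname{Im}E\ge0$, which includes uniform absorption. There $\|S\|\le1$. The channels $1,\dots,M_0$ are observed, and $\sigma_{ab}=|S_{ab}|^2$.

***Heidelberg approach*** — Fix an energy $E_0$ with mean level spacing $D$, a real number $\alpha$, and coupling strengths $0<\kappa_c\le\kappa_*$, where $\kappa_*\geq1$. The transmission coefficients $T_c$ and the Weisskopf width $\Gamma$ are given by

$$t_c=\frac1{1+\kappa_c(1+i\alpha)},\quad T_c=4\kappa_c|t_c|^2,\quad \tau=\sum_cT_c=2\pi\Xi,\quad \Gamma=\Xi D.\tag{2}$$

Already $\kappa_*=1$ allows every attainable value of $T_c$. We abbreviate

$$\varepsilon=\tau^{-1/2},\quad h=\frac2\tau,\quad \theta=\frac1\tau\sum_cT_c^2,\quad \rho_c=2\kappa_ct_c,\quad q_c=1-\bar\rho_c ,$$

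so that $|q_c|^2=1-T_c$. Without an index, $\kappa$, $t$ and $\rho$ denote diagonal matrices.

Write $E=E_0+\Gamma z$, and let $x$ be the diagonal matrix of rescaled levels $x_\mu=(E_\mu-E_0)/\Gamma$. In the eigenbasis of $H$ our model is

$$S(z)=1-2iV^\dagger(z-x+iVV^\dagger)^{-1}V,\qquad V=h^{1/2}\xi\kappa^{1/2}.\tag{3}$$

The matrix $\xi$ is independent of $x$ and has independent real, complex or quaternion Gaussian entries for $\beta=1,2,4$. Quaternions are written as $2\times2$ blocks. Kramers partners are counted separately, have equal $x_\mu$ or $\kappa_c$, and are observed together. The normalization is

$$\langle\xi_{\mu c}\bar\xi_{\mu'c'}\rangle=\delta_{\mu\mu'}\delta_{cc'},\qquad\langle\xi_{\mu c}\xi_{\mu'c'}\rangle=J_{\mu\mu'}J_{cc'},$$

with $J=1$, $J=0$ and $J=\bigoplus\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, respectively.

The levels enter through

$$m(\omega)=h\operatorname{tr}(\omega-x)^{-1},\qquad\Delta_K=\sup_{\omega\in K}|m(\omega)-\alpha+i|,$$

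where $K$ is a compact subset of the open upper half-plane. We use one of two hypotheses:

- **(R)** $\langle\Delta_K^p\rangle\le C_{K,p}\tau^{-p}$ for all $K$ and $p$.
- **(R₀)** $\Delta_K\to0$ in probability for all $K$.

The GOE, GUE and GSE satisfy (R) at any bulk energy when $N\ge\tau^2$, see Appendix D. Hypothesis (R₀) also admits uncorrelated levels.

***Ericson regime and main result*** — We let $\tau\to\infty$ with $\alpha$, $\kappa_*$, $M_0$ and the observed $\kappa_a$ fixed. We write the observed block of $S$ as

$$S_{\rm obs}(z)=2t-1-\varepsilon\,vX(z)v,\qquad v=2\kappa^{1/2}t.\tag{4}$$

For $\beta=1,4$ one has $X^T=JXJ^T$. Let $Z$ be the centered Gaussian analytic matrix function with $\langle Z_{ab}(z)Z_{cd}(w)\rangle=0$ and

$$\langle Z_{ab}(z)\overline{Z_{cd}(w)}\rangle=(\delta_{ac}\delta_{bd}+J_{ad}J_{bc})L(z,w),\qquad L(z,w)=\frac1{1-i(z-\bar w)}.\tag{5}$$

To describe cumulants, consider $n$ entries, called *legs*. Leg $j$ is an entry of $X(z_j)$, with sign $\eta_j=+$ and $\zeta_j=z_j$, or of $X(z_j)^\dagger$, with $\eta_j=-$ and $\zeta_j=\bar z_j$. For legs of opposite sign put $L_{jk}=[1-i(\eta_j\zeta_j+\eta_k\zeta_k)]^{-1}$. For two legs of each sign, let $\Pi$ be the product of the four $L_{jk}$, and let $s=2-i\sum_j\eta_j\zeta_j$.

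A *loop* is a cyclic ordering of the legs in which each column index equals the next row index. For $\beta=1,4$, any subset of the legs other than the first may beforehand be rewritten by means of $X^T=JXJ^T$. Each such choice is counted separately, with the sign it produces. Number the legs along the loop, and let $c_j$ be the channel shared by legs $j$ and $j+1$. The weight of the loop is

$$\begin{array}{ll}
(+-)&L_{12}\\
(++-)&q_{c_1}L_{13}L_{23}\\
(+++-)&q_{c_1}q_{c_2}L_{14}L_{24}L_{34}\\
(++--)&q_{c_1}\bar q_{c_3}\,\Pi s\\
(+-+-)&\Pi\big(s+\theta-\sum_{j=1}^4T_{c_j}/L_{j,j+1}\big).
\end{array}\tag{6}$$

Reversing all signs interchanges $q$ and $\bar q$ in these formulae. If all signs agree, the weight is zero.

Finally, fix distinct $z_1,\dots,z_l$ with $\operatorname{Im}z_j\ge0$. Let $P$ be the law of $(X(z_1),\dots,X(z_l))$ on the real vector space of tuples with the symmetry of $X$. Let $\mathcal K_n(k)$ be $i^n/n!$ times the $n$th cumulant of the real linear form $k\cdot X$. The Edgeworth approximation $P_j$ is the signed measure with Fourier transform

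$$e^{\mathcal K_1+\mathcal K_2}\Big[\exp\sum_{n\ge3}u^{n-2}\mathcal K_n\Big]_j ,$$

where the bracket denotes the Taylor polynomial of degree $j$ in $u$, evaluated at $u=1$.

**Theorem.** *Consider the model (3) under (R), with $\beta=1,2$ or $4$.*

*(i) $X$ converges in distribution to $Z$, with all derivatives, uniformly on compact subsets of $\operatorname{Im}z\ge0$. For the off-diagonal entries, (R₀) suffices.*

*(ii) At fixed energies, $\langle X\rangle=O(\tau^{-1/2})$, and every cumulant of order $n\ge2$ is $O(\tau^{1-n/2})$. For $n=2,3,4$ it equals*

$$\tau^{1-n/2}\Big(\sum_{\rm loops}\text{weight}+O(\tau^{-1})\Big).\tag{7}$$

*(iii) For every $j\ge0$,*

$$\|P-P_j\|_{\rm TV}=O(\tau^{-(j+1)/2}).\tag{8}$$

*The constants do not depend on $N$, $M$ or the unobserved $\kappa_c$. Parts (ii) and (iii) also hold in the setting of [3], with $H$ from a Gaussian ensemble, $E_0$ in the bulk and orthogonal coupling vectors, for every limit law as $N\to\infty$ at fixed channels.*

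***Quadratic forms and starting point*** — Let $U$ consist of the unobserved columns of $V$, and $\xi_0$ of the observed columns of $\xi$. Define

$$G(z)=(z-x+iUU^\dagger)^{-1},\qquad F=iG,\qquad Y=\varepsilon\,\xi_0^\dagger F\xi_0-\frac{1+i\alpha}{2\varepsilon}.$$

The Woodbury identity gives $S_{\rm obs}=2(1+h\kappa^{1/2}\xi_0^\dagger F\xi_0\kappa^{1/2})^{-1}-1$. The matrix being inverted equals $t^{-1}+2\varepsilon\kappa^{1/2}Y\kappa^{1/2}$, whence

$$X=Y(1+\varepsilon\rho Y)^{-1}.\tag{9}$$

Since $F+F^\dagger\ge0$ and the observed couplings are fixed, the inverse in (9) is bounded by a constant. Given $G$, the entries of $Y$ are quadratic forms in Gaussian variables, up to additive constants.

Restrict $z$ to a compact subset of $\operatorname{Im}z\ge0$. Take $K$ large enough, depending only on this set and the fixed parameters, and put $\delta=\tau^{-1}+\Delta_K$. We write $O_*(\cdot)$ for a bound in each $L^p$, valid for $\tau\ge\tau_0(p)$, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. In the following two lemmas, proved in Appendices A and B, the levels are fixed and $\delta\le1$.

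**Lemma 1.** *The matrices $G$, $GU$ and $U^\dagger G$ have operator norm $O_*(1)$ and Hilbert–Schmidt norm $O_*(\tau^{1/2})$. Moreover $h\operatorname{tr}G=O_*(1)$.*

**Lemma 2.** *Let $F_j$ be $F(z_j)$ or $F(z_j)^\dagger$ according to $\eta_j$. Then $h\operatorname{tr}F=1+i\alpha+O_*(\delta)$, and for $n\ge2$*

$$\tau^{-1}\operatorname{tr}F_1\cdots F_n=\ell(1\dots n)+O_*(\delta).\tag{10}$$

*Here $\ell$ is bounded, does not depend on the levels, and vanishes if all signs agree. For $n\le4$ it is given by (6) with every $q$ replaced by $1$ and the sum in the last line omitted.*

From now on we condition on $\delta\le1$. Under (R₀) this event has probability tending to one, and $\delta\to0$ in each $L^p$. Under (R) its complement has probability $O(\tau^{-p})$ for every $p$, and $\delta=O_*(\varepsilon^2)$. As $\|X\|\le C\tau^{1/2}$, the conditioning affects none of our assertions.

***Derivation of the Gaussian process*** — By Wick's rule and Lemma 2, the cumulant of $n\ge2$ legs of $Y$, conditional on $G$, is

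$$\varepsilon^n\sum_{\rm loops}\operatorname{tr}F_1\cdots F_n=\varepsilon^{n-2}\Big(\sum_{\rm loops}\ell+O_*(\delta)\Big).\tag{11}$$

The conditional mean is a scalar $y(z)$ with $\varepsilon y=O_*(\delta)$. Under (R₀), all conditional cumulants of $Y-y$ therefore converge in probability to those of $Z$. Hence the finite-dimensional distributions converge.

A real pole of $G$ can only lie at a level, where Lemma 1 excludes it almost surely. Since $F'=iF^2$, Lemma 1 shows that each derivative of $Y-y$ has bounded second moment, uniformly in $z$. Sobolev embedding on rectangles gives tightness in each $C^r$. The derivatives of $\varepsilon y$ are multiples of $\tau^{-1}\operatorname{tr}F^{r+1}=O_*(\delta)$, so $\varepsilon y\to0$ in $C^r$ in probability. By (9),

$$X-y(1+\varepsilon\rho y)^{-1}=(1+\varepsilon\rho y)^{-1}(Y-y)(1+\varepsilon\rho Y)^{-1}.$$

The right-hand side converges to $Z$. The matrix subtracted on the left is diagonal. Under (R) it tends to zero, because $y$ and its derivatives are $O_*(\varepsilon)$. This proves (i).

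***Higher order corrections*** — Assume (R). A conditional cumulant of $Y$ of order $n\ge1$ is a constant plus $O_*(\varepsilon^n)$. The law of total cumulance [12] then shows that $\langle Y\rangle=O(\varepsilon)$, and that the unconditional cumulants of order $n\geq2$ are

$$\varepsilon^{n-2}\sum_{\rm loops}\ell+O(\varepsilon^n).$$

By (9), for every $r$,

$$X=\sum_{d<r}Y(-\varepsilon\rho Y)^d+O_*(\varepsilon^r).$$

A cumulant of products is a sum, over the partitions of all factors that connect the products, of the products of the cumulants of the blocks [13]. Consider a term with $n$ legs, $e$ factors $Y$ and $b$ blocks. Regard each factor as an edge joining its leg to its block. The resulting graph is connected and has $g=e-n-b+1\ge0$ independent cycles. The term is of order

$$\varepsilon^{e-n}\varepsilon^{e-2b}=\varepsilon^{n-2+2g},$$

and each block of size one gains a further factor $\varepsilon^2$. This proves the bounds in (ii). Up to $O(\varepsilon^n)$, only trees without such blocks contribute. Their summation resembles the diagram technique of [14].

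In a tree, the matrix products join the loops of the blocks into a single loop through the legs. For $\beta=1,4$ we root the tree at the first leg and take as first factor of each block the one nearest the root. Rewriting another factor then amounts to rewriting its whole leg, since $\rho$ commutes with $J$.

Place the legs of a given loop on a circle. The contributing terms are the noncrossing trees of chords and polygons with corners at the legs. Each chord or polygon contributes its $\ell$. Each wedge between adjacent blocks at a leg opens onto exactly one arc of the circle. If that arc carries the channel $c$, the wedge contributes $-\rho_c$ at a positive leg and $-\bar\rho_c$ at a negative one. Every block must contain both signs, which leaves three cases for $n\le4$, up to conjugation.

- *One negative leg.* It belongs to every block. The blocks arise by cutting the row of positive legs at any subset of its inner arcs. The product of the $\ell$ is always the same, and each inner arc gives $1-\bar\rho_c=q_c$.
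- *Signs $(++--)$.* The square gives $\Pi s$. The four nonzero trees made of a triangle and a chord give $-(\bar\rho_{c_1}+\rho_{c_3})\Pi s$, because $1/L_{13}+1/L_{24}=s$. The paths $1423$ and $2314$ give $\bar\rho_{c_1}\rho_{c_3}\Pi s$. The sum is $q_{c_1}\bar q_{c_3}\Pi s$.
- *Signs $(+-+-)$.* The square gives $\Pi(s+\theta)$. For the arc from $j$ to $j+1$, with channel $c$, two triangle–chord trees and one path give $(|\rho_c|^2-\rho_c-\bar\rho_c)\Pi/L_{j,j+1}=-T_c\Pi/L_{j,j+1}$.

These are the weights (6), which proves (ii). Part (iii) needs control of the characteristic function as well, and is proved in Appendix C.

***Consequences for cross sections*** — Let $a\ne b$ be observed channels that are not Kramers partners, and assume (R). Reversing the sign of column $a$ of $\xi$, and of its partner if there is one, shows that all odd cumulants of $X_{ab}$ vanish. For two legs $X_{ab}$ and two legs $\bar X_{ab}$ there are two alternating loops. For $\beta=1$ there are also four loops $(++--)$, two with factor $1-T_a$ and two with factor $1-T_b$. At four arbitrary energies the cumulant is thus

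$$\langle\!\langle X_{ab}X_{ab}\bar X_{ab}\bar X_{ab}\rangle\!\rangle=\frac{2\Pi}{\tau}(A_\beta s+\theta)+O(\tau^{-2}),\tag{12}$$

$$A_1=3-2T_a-2T_b,\qquad A_2=A_4=1-T_a-T_b .$$

Apply (8) with $j=3$, take the marginal of $X_{ab}$ at a real energy, and integrate over its phase. The cumulants with unequal numbers of $X_{ab}$ and $\bar X_{ab}$ are $O(1/\tau)$ and drop out at first order. The distribution of $\tilde\sigma=\sigma_{ab}/\langle\sigma_{ab}\rangle$ is therefore

$$p(\tilde\sigma)=e^{-\tilde\sigma}\Big[1+\frac{2A_\beta+\theta}{4\pi\Xi}(\tilde\sigma^2-4\tilde\sigma+2)\Big]+O(\Xi^{-2})\tag{13}$$

in total variation.

For real $z_1,z_2$, let $\mathcal C$ be the correlation coefficient of $S_{ab}(z_1)$ and $S_{ab}(z_2)$. Then (12) gives the first correction to Ericson's relation between amplitude and cross-section correlations,

$$\operatorname{Cov}\big(\tilde\sigma(z_1),\tilde\sigma(z_2)\big)=|\mathcal C|^2+\frac{2A_\beta+\theta}{\pi\Xi\,[1+(z_1-z_2)^2]}+O(\Xi^{-2}).\tag{14}$$

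Part (i) also describes the complex zeros of $S_{ab}$. By (5), $(z+i)Z_{ab}(z)$ is a power series in $z/(z+i)$ with independent standard complex Gaussian coefficients. The zeros of such a series form a determinantal process with the Bergman kernel [15]. By Hurwitz's theorem, under (R₀) the zeros of $S_{ab}$ in $\operatorname{Im}z>0$ converge to the determinantal process with kernel $L(z,w)^2/\pi$. A related limit for truncated unitary matrices is due to Krishnapur [16].

***Comparison with earlier and exact results*** — In the limit of weak unobserved channels, $\theta=O(1/\tau)$. Then (13) for $\beta=2$ is the result of [3,4]. For $\beta=1$, (7) also gives

$$\langle\!\langle X_{ab}X_{ab}X_{ab}\bar X_{ab}\rangle\!\rangle=6q_aq_b/\tau+O(\tau^{-2})$$

at one real energy. At the band center, this and (12) reproduce the quartic terms of Eqs. (79) and (80) in [6].

In general, $\theta$ contributes at the same order as $A_\beta$. For ideal coupling and $\beta=2$, the circular ensemble gives the exact density $(M-1)(1-\sigma)^{M-2}$. The coefficient of $\tilde\sigma^2-4\tilde\sigma+2$ is then $-1/(2M)$. This agrees with (13) for $\theta=1$, whereas omitting $\theta$ doubles it.

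Diagonal elements have non-Gaussian odd correlations [10]. By (7), at one real energy $\langle\!\langle X_{aa}X_{aa}\bar X_{aa}\rangle\!\rangle$ has leading term $8q_a\varepsilon$ for $\beta=1$ and $2q_a\varepsilon$ otherwise. They do become Gaussian, but if $T_a<1$, (8) with $j=1$ shows that $\|P-P_0\|_{\rm TV}$ is of exact order $\Xi^{-1/2}$.

***Conclusion*** — For a fixed set of observed channels and levels satisfying (R), we proved Ericson's Gaussian picture for the scattering matrix as a function of energy, and an expansion of its joint distributions to all orders. The unobserved channels enter the leading third and fourth cumulants only through $\sum T_c$ and $\sum T_c^2$. We did not expand the mean and covariance beyond leading order, nor evaluate cumulants beyond the fourth. We also did not compute the constants in the error bounds, so the theorem gives no numerical guarantee at $\Xi\approx1$.

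## End Matter

***Appendix A: Resolvent bounds down to the real axis*** — We prove Lemma 1. Note that $\sum_c\kappa_c$ is of order $\tau$. For a deterministic matrix $A$, Chevet's inequality and Gaussian concentration [17] give

$$\|AU\|=O_*(\|A\|+\varepsilon\|A\|_2),\qquad\|AU\|_2=O_*(\|A\|_2).\tag{15}$$

Put $b=1/(8\kappa_*)$, $d=b/16$ and $z_0=\operatorname{Re}z$. Let $\mathcal P$ project onto the levels with $|x_\mu-z_0|\le d$, and let $R=(1-\mathcal P)(z-x)^{-1}$. From $|m-\alpha+i|\le1$ at $z_0+id$ and $z_0+i$ we obtain

$$\operatorname{rank}\mathcal P\le2d\tau,\qquad h\sum_\mu\frac1{1+(x_\mu-z_0)^2}\le2 .$$

Hence $\|R\|\le1/d$ and $\|R\|_2^2\le C\tau$. Termwise comparison with $m(z_0+i)$ gives $|h\operatorname{tr}R|\le C$.

*Distant levels.* By (15), $\|RU\|$, $\|U^\dagger R\|$ and $\|U^\dagger\mathcal P\|$ are $O_*(1)$. The mean of $U^\dagger RU$ is the bounded matrix $(h\operatorname{tr}R)\kappa$. Let $U'$ be an independent copy of $U$. By Jensen's inequality and the rotation to $(U\pm U')/\sqrt2$, the deviation from the mean is bounded in $L^p$ by $2\|U^\dagger RU'\|$. Two applications of (15) give $\|U^\dagger RU\|=O_*(1)$.

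*Nearby levels.* Suppose $\mathcal P\neq0$, and let $\lambda$ be the minimum of $|U^\dagger u|$ over unit vectors in its range. For a fixed unit vector $u$,

$$|U^\dagger u|^2\ge\tau^{-1}\sum_{c>M_0}\kappa_cg_c^2$$

with independent standard real Gaussians $g_c$. For $\beta=2,4$ this holds because $\xi^\dagger u$ is a standard complex Gaussian vector. For $\beta=1$, use the larger of $\operatorname{Re}u$ and $\operatorname{Im}u$.

For large $\tau$ we have $\sum_{c>M_0}\kappa_c/\kappa_*\ge b\tau$. The exponential Markov inequality and concavity of the logarithm give, for $r\le1$,

$$\Pr(|U^\dagger u|\le r)\le e^\tau\prod_{c>M_0}(1+2\kappa_c/r^2)^{-1/2}\le e^\tau(1+2\kappa_*/r^2)^{-b\tau/2}\le(Cr)^{b\tau}.$$

The unit sphere in the range of $\mathcal P$ has an $r^2$-net with at most $(3/r^2)^{b\tau/4}$ points. If $\lambda\le r$ and $\|U^\dagger\mathcal P\|\le1/r$, some net point has $|U^\dagger u|\le2r$. Thus, for small $r$,

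$$\Pr(\lambda\le r)\le(C'r)^{b\tau/2}+C_pr^p ,$$

and $1/\lambda=O_*(1)$.

*Operator norms.* Let $(z-x+iUU^\dagger)u=f$ and $w=U^\dagger u$. The imaginary part of $u^\dagger f$ gives $|w|^2\le|u^\dagger f|$. Furthermore,

$$(1-\mathcal P)u=R(f-iUw),\qquad U^\dagger\mathcal Pu=w+iU^\dagger RUw-U^\dagger Rf .$$

It follows that $|u|\le a(|w|+|f|)$, where $a=O_*(1)$ does not depend on $u$. With $|w|^2\le|u||f|$ this gives $\|G\|\le a^2+2a$. The inequality $|w|^2\le|u^\dagger f|$ also gives $\|U^\dagger G\|^2\le\|G\|$ and $\|U^\dagger GU\|\le1$. Applied to the adjoint, it gives $\|GU\|^2\le\|G\|$.

*Remaining bounds.* Let $R_0=(z_0+i-x)^{-1}$. Then

$$G=R_0+(z_0+i-z)R_0G-iR_0U\,U^\dagger G.$$

Both $\|R_0\|_2$ and $\|R_0U\|_2$ are $O_*(\tau^{1/2})$. This bounds $\|G\|_2$ and $\|GU\|_2$, and the identity with the factors reversed bounds $\|U^\dagger G\|_2$. Taking the trace and using Cauchy–Schwarz gives $h\operatorname{tr}G=O_*(1)$. ∎

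***Appendix B: Traces of products of resolvents*** — We prove Lemma 2 by the method of Gaussian integration by parts and concentration [18]. We may assume $\operatorname{Im}z_j>0$, since the bounds are uniform and extend to the real axis by Fatou's lemma. Put $G_j=(\zeta_j-x+i\eta_jUU^\dagger)^{-1}$, so that $F_j=i\eta_jG_j$.

*Concentration.* We have $dG_j=-i\eta_jG_j(dU\,U^\dagger+U\,dU^\dagger)G_j$ and $\|dU\|_2\le Ch^{1/2}\|d\xi\|_2$. By Lemma 1, the gradient of $h\operatorname{tr}G_1\cdots G_n$ with respect to $\xi$ is $O_*(h^{3/2}\tau^{1/2})$. The Gaussian inequality $\|f-\langle f\rangle\|_{L^p}\le C_p\|\nabla f\|_{L^p}$ [19] shows that this trace differs from its mean by $O_*(1/\tau)$.

*Equation for the means.* Let $\Lambda=\operatorname{diag}(\eta_j)$. Let $\mathbf z$ be the $n\times n$ matrix with $\zeta_j$ on the diagonal, $-1$ on the first superdiagonal and zeros elsewhere. On $\mathbb C^n\otimes\mathbb C^N$ put

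$$\mathbf G=(\mathbf z-x+i\Lambda UU^\dagger)^{-1}.$$

This matrix is upper triangular with blocks $G_j\cdots G_k$. Below, traces act on $\mathbb C^N$ only. The matrix $\mathbf m=\langle h\operatorname{tr}\mathbf G\rangle$ is bounded by Lemma 1.

Let $w_c$ be a column of $U$, and let $A=(\omega-x)^{-1}$ with $\omega$ or $\bar\omega$ in $K$. Integration by parts gives

$$\begin{aligned}\langle w_c^\dagger\mathbf GAw_c\rangle={}&\kappa_c\langle h\operatorname{tr}\mathbf GA\rangle-i\kappa_c\langle(h\operatorname{tr}\mathbf G)\Lambda\,w_c^\dagger\mathbf GAw_c\rangle\\&-ih\kappa_c\sum_{c',\mu,\mu'}J_{cc'}J_{\mu\mu'}\langle(\mathbf Gw_{c'})_\mu\Lambda(\mathbf GAw_c)_{\mu'}\rangle .\end{aligned}$$

The norms of the last term, summed over $c$, are at most $Ch\langle\|\mathbf GU\|_2\|\mathbf GAU\|_2\rangle=O(1)$. Replacing $h\operatorname{tr}\mathbf G$ by $\mathbf m$ also costs $O(1)$ in total, by concentration and $\|U^\dagger\mathbf G\|_2\|AU\|_2=O_*(\tau)$. Hence

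$$(1+i\kappa_c\mathbf m\Lambda)\langle w_c^\dagger\mathbf GAw_c\rangle=\kappa_c\langle h\operatorname{tr}\mathbf GA\rangle+e_c,\qquad\sum_c\|e_c\|=O(1).\tag{16}$$

The matrices $1+i\kappa_c\mathbf m\Lambda$ are bounded and triangular, and their diagonal entries have real part at least one. Their inverses are therefore bounded. So is

$$\Omega=\mathbf z+ih\sum_{c>M_0}\kappa_c\Lambda(1+i\kappa_c\mathbf m\Lambda)^{-1},\tag{17}$$

and $\eta_j\operatorname{Im}\Omega_{jj}$ is bounded below by a positive constant. These bounds use only Lemma 1. We can thus fix one contour in each half-plane, enclosing the spectrum of $\Omega$ at a positive distance, and take $K$ to contain the upper one. The lower one is its mirror image.

Apply $\langle h\operatorname{tr}\,\cdot\,\rangle$ to $(\mathbf z-x+i\Lambda UU^\dagger)\mathbf GA=A$ and use (16):

$$m(\omega)=\langle h\operatorname{tr}[A(\Omega-x)\mathbf G]\rangle+O(1/\tau).$$

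Multiply on the left by $(\omega-\Omega)^{-1}/(2\pi i)$ and integrate over the contours. This replaces $A$ by $(\Omega-x)^{-1}$, so

$$\mathbf m=m(\Omega)+O(1/\tau)=\alpha-iQ+O(\delta).\tag{18}$$

Here $Q$ is obtained by applying to $\Omega$ the function equal to $+1$ on the upper and $-1$ on the lower half-plane. It is upper triangular, with $Q_{jj}=\eta_j$, $Q^2=1$ and $[Q,\Omega]=0$. The diagonal of (18) is the assertion about $h\operatorname{tr}F$.

The nilpotent matrix $B=Q\Lambda+\Lambda Q-2$ commutes with $Q$ and $\Lambda$. Direct multiplication shows that

$$i\kappa_c\Lambda[1+i\kappa_c(\alpha-iQ)\Lambda]^{-1}=\tfrac14T_c(\kappa_c\alpha+i\kappa_cQ+i\Lambda)(1+T_cB/4)^{-1}.$$

Inserting (18) into (17) and using $[Q,\Omega]=0$, we find

$$[Q,\mathbf z]+\frac i{2\tau}\sum_cT_c\,[Q,\Lambda](1+T_cB/4)^{-1}=O(\delta).\tag{19}$$

Including the observed channels in the sum has cost $O(1/\tau)$. With right-hand side zero, (19) is the saddle-point equation familiar from circuit theory [20].

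*Solution.* We determine $Q_{jk}$ by induction on $k-j$. If $\eta_j=\eta_k$, it is fixed by $Q^2=1$. Otherwise it is fixed by the $(j,k)$ entry of (19), where its coefficient $\zeta_k-\zeta_j-i\eta_j$ has modulus at least one. Thus $Q=Q^0+O(\delta)$, where $Q^0$ solves the same recursion without error. By (18) and concentration, (10) holds with

$$\ell(j\dots k)=\tfrac12\,i^{k-j}\eta_j\cdots\eta_k\,Q^0_{jk}.$$

For two opposite signs, (19) gives $Q^0_{12}=2iL_{12}$, so $\ell(12)=L_{12}$. For $\eta_1=\eta_n$, the relation $Q^2=1$ reads

$$\ell(1\dots n)=-\eta_1\sum_{1<j<n}\eta_j\,\ell(1\dots j)\,\ell(j\dots n).$$

This gives zero when all signs agree. By cyclicity of the trace, it also gives the stated values for $(++-)$, $(+++-)$ and $(++--)$.

For $(+-+-)$, the $(1,4)$ entry of (19) is

$$-iQ^0_{14}/L_{14}=Q^0_{13}-Q^0_{24}+\tfrac i2\theta\,Q^0_{12}Q^0_{24}.$$

With $Q^0_{13}=2L_{12}L_{23}$ and $Q^0_{24}=-2L_{23}L_{34}$, we obtain $\ell(1234)=\Pi(s+\theta)$. ∎

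***Appendix C: Expansion in total variation*** — We prove (iii), passing from $Y$ to $X$ in the manner of [21]. In this appendix $X,Y,Z$ stand for the tuples at $z_1,\dots,z_l$. Since $L(z,w)=\int_0^\infty e^{-r}e^{i(z-\bar w)r}dr$, the matrix $L(z_j,z_k)$ is positive definite. So $Z$ has a density $\varphi$ on the space of tuples.

Call a family of signed measures *regular* if, for every $r$, it is within $O(\varepsilon^r)$ in total variation of $\varphi f$, where $f$ is a polynomial whose degree and coefficients are bounded as $\tau\to\infty$. Call a quantity *negligible* if it is $O(\varepsilon^r)$ for every $r$.

*The law of $Y$ is regular.* Given $G$, we have $k\cdot Y=g^TA(k)g+\text{const}$. Here $g$ is a standard real Gaussian vector, and $A(k)$ is real symmetric and linear in $k$. Put $\gamma=\varepsilon^{1/2}$. By Lemmas 1 and 2 and Markov's inequality, the following hold outside an event of negligible probability:

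- $\|A(k)\|\le\gamma|k|$ for all $k$;
- the conditional mean and covariance of $Y$ are within $\gamma$ of those of $Z$.

In particular $c|k|^2\le\operatorname{tr}A^2\le C|k|^2$ with $c>0$, and $|\operatorname{tr}A^n|\le C|k|^2(\gamma|k|)^{n-2}$.

For $|k|\le\gamma^{-1/4}$ the conditional characteristic function is

$$\chi=\hat\varphi\,e^\psi,\qquad\psi=\psi_1+\psi_2+\sum_{n\ge3}\frac{(2i)^n}{2n}\operatorname{tr}A^n,$$

where $\psi_1,\psi_2$ are linear and quadratic forms with coefficients $O(\gamma)$. In this range $|\psi|\le C\gamma(1+|k|)^3$ is bounded. Truncating the sum and the exponential series gives

$$\chi=\hat\varphi\,\big[\text{polynomial}+O\big(\gamma^r(1+|k|)^{3r}\big)\big]$$

for any $r$, with deterministic bounds on the degree and coefficients. For all $k$, concavity of the logarithm gives

$$|\chi(k)|=\det(1+4A^2)^{-1/4}\le(1+4\gamma^2|k|^2)^{-c/(4\gamma^2)}.$$

The integral of this bound over $|k|>\gamma^{-1/4}$ is negligible.

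By Fourier inversion, the conditional density is approximated uniformly, to any power of $\varepsilon$, by $\varphi$ times a polynomial. Averaging over $G$ preserves this form. Integrating the error over the ball of radius $\varepsilon^{-1/4}$ loses only a fixed power of $\varepsilon$. The mass outside the ball is negligible because $Y=O_*(1)$.

*The law $P$ is regular.* The inverse of (9) is $Y=X(1-\varepsilon\rho X)^{-1}$, and it preserves the symmetry. On the ball $|X|\le\varepsilon^{-1/4}$, this substitution changes $\log\varphi$ by $O(\varepsilon|X|^3)$, which is bounded. Taylor expansion in $\varepsilon$ of the substitution and its Jacobian therefore turns $\varphi f$ into $\varphi$ times another polynomial, with error $O(\varepsilon^r)$ in $L^1$. The mass outside the ball is again negligible.

*Identification.* By (ii), the mean and covariance of $X$ are within $O(\varepsilon)$ of those of $Z$. Taylor expansion shows that $P_j$ is regular. Since $\mathcal K_n=O(\varepsilon^{n-2})$, each fixed moment of $P-P_j$ is $O(\varepsilon^{j+1})$.

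Choose $f$ with $\|P-P_j-\varphi f\|_{\rm TV}=O(\varepsilon^{2j+2})$. All three measures have bounded absolute moments of each order. By Cauchy–Schwarz, each fixed moment of $\varphi f$ is then $O(\varepsilon^{j+1})$. The moments up to the bound on the degree of $f$ determine its coefficients through a fixed invertible Gram matrix. Hence $\|\varphi f\|_{L^1}=O(\varepsilon^{j+1})$, which proves (8). ∎

***Appendix D: Gaussian ensembles and orthogonal couplings*** — Let $g_N(E)=N^{-1}\operatorname{tr}(E-H)^{-1}$. Let $g_{\rm sc}$ be the corresponding transform of the semicircle density $\varrho$ on $[-2\nu,2\nu]$. By [22, Theorem 1.1 and Remark 1.3],

$$\langle|g_N(E)-g_{\rm sc}(E)|^p\rangle\le(Cp)^{p/2}(N\operatorname{Im}E)^{-p}$$

for $|\operatorname{Re}E|\le2\nu$ and $\operatorname{Im}E>0$ below a fixed constant. With $D=1/(N\varrho(E_0))$ we have $m(\omega)=g_N(E_0+\Gamma\omega)/(\pi\varrho(E_0))$. For $|E_0|<2\nu$ it follows that

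$$m(\omega)=\alpha-i+O_*(1/\tau+\tau/N),\qquad\alpha=E_0/\sqrt{4\nu^2-E_0^2},$$

uniformly on compact sets. Cauchy's formula bounds the supremum over $K$, so (R) holds for $N\ge\tau^2$.

Now let the columns of $W$ be fixed and orthogonal, of the appropriate symmetry, with $|W_c|^2=\kappa_cND/\pi^2$. The eigenvectors of $H$ are Haar distributed and independent of the levels. In the eigenbasis, $V$ in (3) is therefore replaced by $VO$, where

$$O=\kappa^{-1/2}(\xi^\dagger\xi/N)^{-1/2}\kappa^{1/2}.$$

At fixed channels, $O\to1$ in probability as $N\to\infty$. With $\mathcal R=V^\dagger(z-x)^{-1}V$ one has $S=2(1+i\mathcal R)^{-1}-1$, and

$$(1+iO^\dagger\mathcal RO)^{-1}=O^{-1}\big[(OO^\dagger)^{-1}+i\mathcal R\big]^{-1}(O^\dagger)^{-1}.$$

Since $\|(1+i\mathcal R)^{-1}\|\le1$, the difference of the two scattering matrices tends to zero in probability. The two models thus have the same limit laws.

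At fixed $\tau$ the matrix $X$ is bounded. Along a weakly convergent subsequence its cumulants therefore converge, and $P_j$ converges in $L^1$. Total variation is lower semicontinuous under weak convergence, so (ii) and (iii) pass to the limit. ∎
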